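\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\eps}{\epsilon}
\newcommand{\Oh}{\mathrm{O}}
\newcommand{\sol}{\mathrm{sol}}
\newcommand{\pay}{\mathrm{pay}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\mainmatter
\title{The Worst-Case Loss of Geometric Prices\\ in Unit-Demand Envy-Free Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how much profit is lost in unit-demand envy-free pricing, with unlimited supply, when the prices must be taken from a geometric series of ratio $1+\eps$. Fernandes, Ferreira, Franco, and Schouery proved that a fraction $1-2\sqrt{\eps}+\Oh(\eps)$ of the optimal profit can be kept, and a lemma of Nisan has the same leading term. We prove that the worst-case fraction is $1-\sqrt{\eps}+\Theta(\eps)$ as $\eps$ goes to $0$. For each fixed $\eps<1$, a polynomial-time rounding keeps at least a fraction $1-\sqrt{\eps}$ of the profit of any pricing, and there are instances where no pricing from the series earns more than a fraction $1-\sqrt{\eps}+9\eps$ of the optimum. For the series of ratio $2$, we raise the guarantee from $1/4$ to $1/3$. We also show that the earlier term $2\sqrt{\eps}$ is optimal if a single pricing has to meet the guarantee for each bidder separately.
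\end{abstract}

\keywords{envy-free pricing, unit-demand bidders, price discretization}

\section{Introduction}

Many algorithms for profit maximization begin by replacing the continuum of prices with a discrete list, most often a geometric series of ratio $1+\eps$. With one item for sale, this costs at most a factor $1+\eps$. With several items, the cost can be much larger. Rounding gives different discounts to different items, and a consumer may then leave an expensive item for a cheap one whose discount is slightly better.

The basic model for this effect is the \emph{unit-demand envy-free pricing problem}, proposed by Aggarwal et al.~\cite{AFMZ04} and Guruswami et al.~\cite{GHKKKM05}. An auctioneer who knows the valuations and has an unlimited supply sets one price per item, and each bidder takes at most one item, one that maximizes his utility. Guruswami et al.\ gave a logarithmic approximation, and Briest~\cite{Briest08} gave evidence that no constant ratio is possible. Hartline and Koltun~\cite{HK05} used discretized prices to obtain approximation schemes for a constant number of items.

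Fernandes, Ferreira, Franco, and Schouery~\cite{FFFS13} compared the optimal profit with the best profit under prices from a geometric series. They proved that a fraction $1/4$ is kept when the ratio is $2$, and that the fraction tends to $1$ as the ratio $1+\eps$ tends to $1$. For $0<\eps<1$, their proof gives the fraction
\begin{equation}\label{eq:old}
\frac{1}{1+2\eps+2\sqrt{\eps(1+\eps)}}\ =\ 1-2\sqrt{\eps}+\Oh(\eps).
\end{equation}

A closely related lemma is attributed to Nisan~\cite{BBHM08,CHK07}. In the form stated by Cai and Huang~\cite[Lemma~D.1]{CH13}, it says that, if each price is multiplied by a factor in $[1-\delta,\,1-\delta+\delta^2]$, then each bidder pays at least $1-2\delta$ times what he paid before. Taking $\delta=\sqrt{\eps}$, one again loses $2\sqrt{\eps}$. This lemma is the usual tool for discretizing prices in approximation schemes for unit-demand pricing~\cite{BGPT25,CD11}. We know of no better published guarantee for geometric prices that holds for all valuations and any number of items.

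\subsection{Our Results}

Let $\rho(\eps)$ be the fraction of the optimal profit that prices from the series of ratio $1+\eps$ keep in the worst case. We prove that, for every rational $\eps$ with $0<\eps<1$,
\begin{equation}\label{eq:main}
1-\sqrt{\eps}+\frac{(1-\sqrt{\eps})^2}{6}\,\eps\ \leq\ \rho(\eps)\ \leq\ 1-\sqrt{\eps}+9\eps .
\end{equation}
So the loss in~\eqref{eq:old} can be halved, up to lower-order terms, and it cannot be reduced further. We also prove that $\rho(1)\geq 1/3$, and that $(1+\eps)\rho(\eps)$ tends to $1$ as $\eps$ goes to infinity. Our guarantee is larger than that of~\cite{FFFS13} for every $\eps\leq 1$. Table~\ref{table:values} shows some values.

\begin{table}[htb]
\centering
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$\eps$ & 1 & 0.5 & 0.1 & 0.01 & 0.001\\
\hline
Fernandes et al.~\cite{FFFS13} & 0.250 & 0.267 & 0.536 & 0.819 & 0.938\\
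\hline
Lemma~\ref{l:guarantee} with $N=\lfloor 1/\sqrt{\eps}\rfloor$ & 0.333 & 0.444 & 0.710 & 0.902 & 0.968\\
\hline
\end{tabular}
\medskip
\caption{Guaranteed fraction of the profit, truncated to three digits.}\label{table:values}
\end{table}

The lower bounds on $\rho$ come from an algorithm. It rounds each price up or down according to a common threshold, divides all prices by a common power of $1+\eps$, and returns the best pricing found in this way. Rounding with a common random threshold is a standard device. The analysis of the scaling step is a discrete form of an argument of Chawla, Teng, and Tzamos~\cite[Lemma~3.1]{CTT19}, who bound the revenue of a randomly scaled pricing by a difference of utilities, building on Briest et al.~\cite{BCKW10}. Our contribution on this side is to combine the two so that the prices stay in the series and the leading constant is optimal.

The upper bound in~\eqref{eq:main} takes most of the work. It holds even if the auctioneer may choose the first term of the series. The same family of instances explains why the earlier proofs stop at $2\sqrt{\eps}$. Those proofs build one pricing and bound the loss on each bidder, and we show that no guarantee of that kind can exceed $1-2\sqrt{\eps}+10\eps$.

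Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:rounding} describes and analyzes the rounding. Section~\ref{sec:limits} presents the instances and the two impossibility results, which are proved in Appendices~\ref{app:upper} and~\ref{app:bidder}. Section~\ref{sec:final} lists what remains open.

\section{Model and Notation}\label{sec:notation}

We mostly use the notation of~\cite{FFFS13}. There is a finite set $I$ of items, each in unlimited supply, and a finite set $B$ of bidders.

\begin{definition}
An \emph{instance} is a non-zero matrix $v$ of non-negative rationals, where $v_{ib}$ is the value that bidder $b$ gives to item $i$. Its largest entry is denoted by $V$. A \emph{pricing} $p$ assigns a non-negative rational $p_i$ to each item $i$.
\end{definition}

\begin{definition}
The \emph{utility} of bidder $b$ under $p$ is $u_b(p)=\max\{0,\max_{i}(v_{ib}-p_i)\}$. Among the items $i$ with $v_{ib}-p_i=u_b(p)$, he \emph{receives} one of highest price, and he receives nothing if there is no such item. We write $\pay_b(p)$ for the amount he pays, and $\sol(p)=\sum_{b\in B}\pay_b(p)$ for the auctioneer's profit.
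\end{definition}

This is the most profitable envy-free allocation for $p$, so the unit-demand envy-free pricing problem asks for a pricing that maximizes $\sol(p)$. Throughout the paper, $\eps$ is a positive rational and $r=1+\eps$.

\begin{definition}
Let $\D_{1+\eps}=\{V/r^k : k=0,1,2,\ldots\}$. We denote by $\rho(\eps)$ the supremum of the numbers $\alpha$ such that, for every instance and every pricing $p$, some pricing $q$ with prices in $\D_{1+\eps}$ has $\sol(q)\geq\alpha\,\sol(p)$.
\end{definition}

Our impossibility results hold for the following larger class of pricings.

\begin{definition}
A pricing is \emph{geometric} if its prices are positive and the quotient of any two of them is an integer power of $r$.
\end{definition}

\section{Rounding to Geometric Prices}\label{sec:rounding}

Fix an instance and a pricing $p$. We may assume that all prices lie in $(0,V]$. Indeed, replace every other price by $V$. The changed items now give utility at most $0$. A bidder who paid a positive amount received an unchanged item, which is still a best choice for him, so no payment decreases.

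For each item $i$, let $g_i$ be the largest element of $\D_{1+\eps}$ with $g_i\leq p_i$. Then $p_i<rg_i$. For a \emph{threshold} $\tau$ in $(1,r]$, define the pricing $w^\tau$ by
\[
w^\tau_i=\begin{cases} rg_i & \text{if } p_i\geq \tau g_i,\\ g_i & \text{otherwise.}\end{cases}
\]

\begin{lemma}\label{l:threshold}
For every $\tau$ in $(1,r]$ and every item $i$, we have that $w^\tau_i\in\D_{1+\eps}$ and $p_i\leq\tau w^\tau_i\leq rp_i$. If $\tau$ is uniform in $(1,r]$, then $\Ex[w^\tau_i]=p_i$.
\end{lemma}
\begin{proof}
If $p_i\geq\tau g_i$, then $g_i<V$, so $rg_i\in\D_{1+\eps}$, and $p_i<\tau rg_i\leq rp_i$. Otherwise $p_i<\tau g_i\leq rp_i$. The first case has probability $(p_i/g_i-1)/\eps$, and so $\Ex[w^\tau_i]=g_i+\eps g_i(p_i/g_i-1)/\eps=p_i$. \qed
\end{proof}

A bidder may pay very little under any one of the pricings $w^\tau,w^\tau/r,w^\tau/r^2,\ldots$ The next lemma shows that a weighted sum of these payments is large. It is the step modeled on~\cite[Lemma~3.1]{CTT19}.

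\begin{lemma}\label{l:telescope}
Suppose that bidder $b$ receives item $i$ under $p$. For every $\tau$ in $(1,r]$ and every positive integer $N$,
\[
(\tau-1)\,\pay_b(w^\tau)+\eps\sum_{j=1}^{N}\pay_b(w^\tau/r^j)\ \geq\ p_i-r^{-N}w^\tau_i .
\]
\end{lemma}
\begin{proof}
When a price vector $q$ is multiplied by a real $\sigma\geq1$, the bidder can keep his choice at an extra cost of $(\sigma-1)\pay_b(q)$. Hence
\[
(\sigma-1)\,\pay_b(q)\ \geq\ u_b(q)-u_b(\sigma q).
\]
Apply this with $(q,\sigma)=(w^\tau,\tau)$ and with $(q,\sigma)=(w^\tau/r^j,r)$ for $j=1,\ldots,N$. The right sides add up to $u_b(w^\tau/r^N)-u_b(\tau w^\tau)$. The first term is at least $v_{ib}-r^{-N}w^\tau_i$. As $\tau w^\tau\geq p$ in every coordinate, $u_b(\tau w^\tau)\leq u_b(p)=v_{ib}-p_i$. \qed
\end{proof}

\begin{lemma}\label{l:guarantee}
Let $N$ be a positive integer, and let $q$ be a most profitable pricing of the form $w^\tau/r^j$, with $\tau\in(1,r]$ and $j\in\{0,\ldots,N\}$. Then $q$ has prices in $\D_{1+\eps}$ and
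\[
\sol(q)\ \geq\ \frac{1-r^{-N}}{(N+\frac12)\,\eps}\ \sol(p).
\]
For fixed $\eps$ and $N$, the pricing $q$ can be found in deterministic polynomial time.
\end{lemma}
\begin{proof}
The pricing $w^\tau$ changes only when $\tau$ passes one of the numbers $p_i/g_i$. So there are at most $(|I|+1)(N+1)$ candidates, all with prices in $\D_{1+\eps}$, and we can evaluate each of them.

Let $\beta_i$ be the number of bidders that receive item $i$ under $p$. Payments are non-negative, so adding the inequality of Lemma~\ref{l:telescope} over the bidders that receive an item gives, for every $\tau$,
\begin{equation}\label{eq:fixedtau}
(\tau-1+N\eps)\,\sol(q)\ \geq\ \sum_{i\in I}\beta_i\bigl(p_i-r^{-N}w^\tau_i\bigr).
\end{equation}
Now take $\tau$ uniform in $(1,r]$. The left side has expectation $(N+\frac12)\eps\,\sol(q)$. By Lemma~\ref{l:threshold}, the right side has expectation $(1-r^{-N})\,\sol(p)$. \qed
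\end{proof}

We begin with the series of ratio $2$.

\begin{theorem}\label{thm:two}
Given an instance and a pricing $p$, one can find in polynomial time a pricing $q$ with prices in $\D_2$ and $\sol(q)\geq\sol(p)/3$.
\end{theorem}
\begin{proof}
For $N=1$, the fraction in Lemma~\ref{l:guarantee} equals $2/(3r)$. Take $r=2$. \qed
\end{proof}

For finer series, we use more scales.

\begin{theorem}\label{thm:lower}
Fix $\eps$ with $0<\eps<1$. Given an instance and a pricing $p$, one can find in polynomial time a pricing $q$ with prices in $\D_{1+\eps}$ and
\[
\sol(q)\ \geq\ \Bigl(1-\sqrt{\eps}+\frac{(1-\sqrt{\eps})^2}{6}\,\eps\Bigr)\,\sol(p).
\]
\end{theorem}
\begin{proof}
Let $\delta=\sqrt{\eps}$, $N=\lfloor1/\delta\rfloor$, and $h=\ln r$. We use the standard inequalities $\eps/(1+\eps/2)\leq h\leq\eps$ and $y/(1-e^{-y})\leq1+y/2+y^2/12$ for $y>0$. With $y=Nh$, and as $N^2\eps\leq1$, they give
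\[
\frac{N\eps}{1-r^{-N}}\ \leq\ \frac{\eps}{h}+\frac{N\eps}{2}+\frac{N^2\eps h}{12}\ \leq\ 1+\frac{N\eps}{2}+\frac{7\eps}{12}.
\]
So the inverse $f$ of the fraction in Lemma~\ref{l:guarantee} satisfies
\[
f\ \leq\ \Bigl(1+\frac1{2N}\Bigr)\Bigl(1+\frac{N\eps}{2}+\frac{7\eps}{12}\Bigr)
\ =\ 1+\delta+\frac{5\eps}{6}+\frac{(1-N\delta)^2}{2N}+\frac{7\eps}{24N}.
\]
Since $0\leq1-N\delta<\delta$, the last two terms add up to at most $\eps/N\leq\delta^3/(1-\delta)$. Thus $f\leq1/(1-\delta)-\eps/6$, which implies that $1/f\geq1-\delta+(1-\delta)^2\eps/6$. \qed
\end{proof}

The fraction~\eqref{eq:old} is less than $1/(1+2\sqrt{\eps}+2\eps)$. This is less than $1-\sqrt{\eps}$ when $\eps\leq1/4$, and less than $2/(3r)$ when $\eps\geq1/4$. So Lemma~\ref{l:guarantee} improves on~\eqref{eq:old} in its whole range.

For coarse series, a fixed threshold is asymptotically optimal.

\begin{proposition}\label{prop:large}
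If $\eps\geq1$, then $1/(1+\sqrt{\eps})^2\leq\rho(\eps)\leq1/(1+\eps)$.
\end{proposition}
\begin{proof}
Use~\eqref{eq:fixedtau} with $N=1$ and $\tau=1+\sqrt{\eps}\leq r$. As $w^\tau_i/r\leq p_i/\tau$, we get $(\sqrt{\eps}+\eps)\,\sol(q)\geq(1-1/\tau)\,\sol(p)$, which is the first inequality. For the second, take one item, one bidder of value $1$, and $n-1$ bidders of value $1-1/n$. The price $1-1/n$ earns $n-1$, while a price in $\D_{1+\eps}$ earns at most $\max\{1,n/r\}$. Let $n$ go to infinity. \qed
\end{proof}

\section{Limits of Geometric Prices}\label{sec:limits}

We now describe instances on which Theorem~\ref{thm:lower} is tight up to $\Oh(\eps)$. The items form $K$ chains. The values along each chain grow by a factor slightly smaller than $r$, and this factor is different for each chain.

\begin{definition}\label{def:instance}
Let $K\geq1$ and $H\geq2$ be integers with $K\eps\leq1/2$. For $k=1,\ldots,K$, let
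\[
c_k=k\eps,\qquad \gamma_k=c_k+(1-c_k)r,\qquad \lambda_k=\frac{k}{k+1},\qquad n_k=1+\Bigl\lfloor\frac{\ln H}{\ln\gamma_k}\Bigr\rfloor .
\]
The instance $v(K,H)$ has an item $(k,j)$ for each $1\leq k\leq K$ and $0\leq j<n_k$. The \emph{reference pricing} is given by $p_{k,j}=\gamma_k^{\,j}$. For each such pair $(k,j)$, there are $T(k+1)/(n_kp_{k,j})$ bidders of \emph{type} $(k,j)$, where $T$ is a positive integer that makes all these numbers integral. A bidder of type $(k,j)$ \emph{desires} the items $(k,0),\ldots,(k,j)$ and all items $i$ with $p_i\leq\lambda_kp_{k,j}$. He gives value $p_i$ to each desired item $i$, and value $0$ to the others.
\end{definition}

Note that $1<\gamma_k<r$. Under $p$, a bidder of type $(k,j)$ pays $p_{k,j}$, which is his largest value. So $p$ is optimal, and $\sol(p)=TK(K+3)/2$.

Informally, suppose that a geometric pricing gives discounts of about a fraction $a$ of the reference prices. If $a<c_k$, then only about one in every $1/c_k$ items of chain $k$ can have a discount as large as those of all cheaper items in the chain. The bidders move down to these items, which costs about a fraction $1/(2k)$ of their payments. Averaging over the chains, the total loss is about $a+(K-a/\eps)/K^2$, and this equals $\sqrt{\eps}$ for $K=1/\sqrt{\eps}$, whatever $a$ is. The desired items from other chains keep the auctioneer from choosing a different $a$ for each chain. The proof in Appendix~\ref{app:upper} makes no assumption on the form of the discounts.

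\begin{theorem}\label{thm:upper}
For every $\eps<1/81$, there is an instance with an optimal pricing $p$ such that every geometric pricing $q$ satisfies $\sol(q)\leq(1-\sqrt{\eps}+9\eps)\,\sol(p)$.
\end{theorem}

For $\eps\geq1/81$, this factor is at least $1$. So Theorems~\ref{thm:lower} and~\ref{thm:upper} give~\eqref{eq:main}.

Our rounding uses the valuations to choose among several pricings, and some bidders may pay little under the chosen one. The rounding of~\cite{FFFS13} guarantees the fraction~\eqref{eq:old} for every bidder. The next theorem, proved in Appendix~\ref{app:bidder}, shows that it is optimal in that sense, up to $\Oh(\eps)$.

\begin{theorem}\label{thm:bidder}
For every $\eps\leq1/25$, there is an instance with an optimal pricing $p$, under which all payments are positive, such that for every geometric pricing $q$ some bidder $b$ has $\pay_b(q)\leq(1-2\sqrt{\eps}+10\eps)\,\pay_b(p)$.
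\end{theorem}

\section{Final Remarks}\label{sec:final}

We showed that geometric prices of ratio $1+\eps$ cost, in the worst case, a fraction $\sqrt{\eps}-\Theta(\eps)$ of the profit as $\eps$ goes to $0$. Since the rounding is efficient, for fixed $\eps<1$ an approximation algorithm for either the restricted or the unrestricted problem yields one for the other, keeping at least $1-\sqrt{\eps}$ times its guarantee.

We did not determine $\rho(\eps)$ for any fixed $\eps$. For the series of ratio $2$, our bounds are $1/3\leq\rho(1)\leq1/2$. The coefficient of $\eps$ in~\eqref{eq:main} is also open. Finally, our instances use many items and a wide range of values, and the loss may be smaller when either one is bounded.

\begin{thebibliography}{12}

\bibitem{AFMZ04}
Aggarwal, G., Feder, T., Motwani, R., Zhu, A.: Algorithms for multi-product pricing. In: Proc.\ of ICALP. LNCS, vol.~3142, pp.~72--83 (2004)

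\bibitem{BBHM08}
Balcan, M.F., Blum, A., Hartline, J.D., Mansour, Y.: Reducing mechanism design to algorithm design via machine learning. Journal of Computer and System Sciences 74(8), 1245--1270 (2008)

\bibitem{BGPT25}
Bowers, R., Garbea, M., Pountourakis, E., Taggart, S.: Polynomial-time approximation schemes via utility alignment: unit-demand pricing and more. arXiv:2506.20030 (2025)

\bibitem{Briest08}
Briest, P.: Uniform budgets and the envy-free pricing problem. In: Proc.\ of ICALP. LNCS, vol.~5125, pp.~808--819 (2008)

\bibitem{BCKW10}
Briest, P., Chawla, S., Kleinberg, R., Weinberg, S.M.: Pricing randomized allocations. In: Proc.\ of SODA (2010), arXiv:0904.2400

\bibitem{CD11}
Cai, Y., Daskalakis, C.: Extreme-value theorems for optimal multidimensional pricing. In: Proc.\ of FOCS (2011), arXiv:1106.0519

\bibitem{CH13}
Cai, Y., Huang, Z.: Simple and nearly optimal multi-item auctions. In: Proc.\ of SODA (2013), arXiv:1210.3560

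\bibitem{CHK07}
Chawla, S., Hartline, J.D., Kleinberg, R.: Algorithmic pricing via virtual valuations. In: Proc.\ of EC (2007), arXiv:0808.1671

\bibitem{CTT19}
Chawla, S., Teng, Y., Tzamos, C.: Buy-many mechanisms are not much better than item pricing. In: Proc.\ of EC (2019), arXiv:1902.10315

\bibitem{FFFS13}
Fernandes, C.G., Ferreira, C.E., Franco, \'A.J.P., Schouery, R.C.S.: The unit-demand envy-free pricing problem. arXiv:1310.0038 (2013)

\bibitem{GHKKKM05}
Guruswami, V., Hartline, J.D., Karlin, A.R., Kempe, D., Kenyon, C., McSherry, F.: On profit-maximizing envy-free pricing. In: Proc.\ of SODA, pp.~1164--1173 (2005)

\bibitem{HK05}
Hartline, J.D., Koltun, V.: Near-optimal pricing in near-linear time. In: Proc.\ of WADS (2005)

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The proof uses four lemmas. Fix an instance $v(K,H)$, its reference pricing $p$, and a geometric pricing $q$. The \emph{discount} of item $i$ is $d_i=p_i-q_i$, which may be negative. For $z>0$, let
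\[
M(z)=\max\bigl(\{0\}\cup\{d_i : p_i\leq z\}\bigr).
\]
The function $M$ is non-decreasing, and $0\leq M(z)\leq z$.

An index $j$ of chain $k$ is a \emph{record} if $d_{k,j}\geq0$ and $d_{k,j}\geq d_{k,j'}$ for all $j'<j$. Let $t_{k,j}=j-j^*$, where $j^*$ is the last record of chain $k$ with $j^*\leq j$, and let $t_{k,j}=\infty$ if there is no such record. We define
\[
s_{k,j}=\min\{1,\,c_kt_{k,j}\},\qquad a_{k,j}=\frac{M(\lambda_kp_{k,j})}{p_{k,j}},\qquad \ell_{k,j}=1-\frac{\pay_b(q)}{p_{k,j}},
\]
where $b$ is a bidder of type $(k,j)$. The first lemma splits the relative loss $\ell_{k,j}$ into a discount and a move to a cheaper item.

\begin{lemma}\label{l:loss}
For every type $(k,j)$, we have that $\ell_{k,j}\geq a_{k,j}+\dfrac{1-c_k}{k+1}\,s_{k,j}$.
\end{lemma}
\begin{proof}
Under $q$, a desired item $i$ gives the bidder utility $d_i$, and any other item gives negative utility. If he receives nothing, then $\ell_{k,j}=1$ and $a_{k,j}=0$, so the inequality holds. If he receives item $i$, then
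\[
\ell_{k,j}=\frac{d_i}{p_{k,j}}+\Bigl(1-\frac{p_i}{p_{k,j}}\Bigr).
\]
He desires all items of reference price at most $\lambda_kp_{k,j}$, so the first term is at least $a_{k,j}$. If $p_i\leq\lambda_kp_{k,j}$, then the second term is at least $1/(k+1)$ and we are done.

Otherwise $i$ is one of $(k,0),\ldots,(k,j)$. By the tie-breaking rule, it is the last of these items with maximum discount, so its index is the last record up to $j$. Write $t=t_{k,j}$ and $y=(1-c_k)s_{k,j}\leq1$. As $\gamma_k=1+(1-c_k)c_k/k$, Bernoulli's inequality gives $\gamma_k^{\,t}\geq1+y/k$. So the second term is $1-\gamma_k^{-t}\geq y/(k+y)\geq y/(k+1)$. \qed
\end{proof}

Call an index $j$ of chain $k$ \emph{low} if $d_{k,j'}\leq(c_k-3\eps)\,p_{k,j}$ for all $j'\leq j$, and \emph{late} if $s_{k,j}\geq1-2c_k$. Let $L_k$ and $F_k$ be the numbers of low and late indices of chain $k$.

The next two lemmas show that records are sparse among low indices. They concern one chain, so we drop the subscript $k$. Recall that $\eps\leq c\leq1/2$. Define $X$ by $r^{-X}=(1-c)r$. Then $X\geq0$, because $(1-c)r\leq(1-\eps)(1+\eps)<1$. The \emph{potential} of a record $j$ is
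\[
\phi_j=\min\{X,\ \log_r(p_j/q_j)\}\ \in\ [0,X].
\]
The \emph{block} of a record $j$ consists of $j$ and the indices that follow it, up to but excluding the next record. The block of the last record extends to the end of the chain.

\begin{lemma}\label{l:block}
Let $j$ and $j+m$ be consecutive records, and let $\Delta=\phi_{j+m}-\phi_j$. Then at least one of the following holds:
\begin{enumerate}
\item[(i)] $\Delta\geq1-cm$;
\item[(ii)] $\Delta\geq0$ and the block of $j$ has no low index.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\gamma=c+(1-c)r$, convexity gives $\gamma^m-1\leq(1-c)(r^m-1)$, and the inequality of arithmetic and geometric means gives $\gamma\geq r^{1-c}$. From $d_{j+m}\geq d_j$, we get
\[
q_{j+m}\ \leq\ q_j+p_j(\gamma^m-1)\ \leq\ q_j+(1-c)\,p_j\,(r^m-1).
\]
If $q_j>(1-c)p_j$, then $q_{j+m}<q_jr^m$. As $q$ is geometric, this forces $q_{j+m}\leq q_jr^{m-1}$. If $q_j\leq(1-c)p_j$, then $q_{j+m}\leq(1-c)p_jr^m=p_jr^{-X}r^{m-1}$. In both cases $q_{j+m}\leq p_jr^{m-1-\phi_j}$. Also $p_{j+m}\geq p_jr^{(1-c)m}$. Hence $\log_r(p_{j+m}/q_{j+m})\geq\phi_j+1-cm$, and so
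\[
\Delta\ \geq\ \min\{X-\phi_j,\ 1-cm\}.
\]

If $X-\phi_j\geq1-cm$, then (i) holds. So assume that $0\leq X-\phi_j<1-cm$. Then $\Delta\geq0$, $m<1/c$, and $\phi_j>X-1$. The last inequality gives $q_j/p_j<r^{1-X}=(1-c)r^2$, that is,
\begin{equation}\label{eq:bigdiscount}
\frac{d_j}{p_j}\ >\ c-(1-c)(2+\eps)\eps\ \geq\ c-2\eps .
\end{equation}
Suppose that $j+t$ is low for some $t$ with $0\leq t<m$. Then $0\leq d_j\leq(c-3\eps)\gamma^tp_j$, and in particular $c\geq3\eps$. We have that $\gamma^t\leq r^{1/c}\leq e^{\eps/c}\leq c/(c-\eps)$. Thus $d_j/p_j\leq(c-3\eps)c/(c-\eps)\leq c-2\eps$, contradicting~\eqref{eq:bigdiscount}. So (ii) holds. \qed
\end{proof}

\begin{lemma}\label{l:chain}
Each chain satisfies
\[
\text{\rm(a)}\quad \sum_{j=0}^{n-1}s_j\ \geq\ \frac{1-c}{2}\,L-\frac{X+1}{2c}
\qquad\text{and}\qquad
\text{\rm(b)}\quad c^2L\ \leq\ 4F+X+1 .
\]
\end{lemma}
\begin{proof}
An index that belongs to no block has $s_j=1$ and is late. Such an index contributes at least as much to the larger side of each inequality as to the smaller one, so we may ignore it. Consider a block with $m$ indices, of which $L'$ are low and $F'$ are late. If it is not the last block, let $\Delta$ be as in Lemma~\ref{l:block}. These numbers $\Delta$ add up to at most $X$, since potentials lie in $[0,X]$.

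For (a), let $S$ be the sum of $s_j$ over the block. Then
\begin{align*}
S=\sum_{t=0}^{m-1}\min\{1,ct\}\ &\geq\ \int_0^m\min\{1,cz\}\,dz-\frac{cm}{2}\\
&\geq\ m-\frac1{2c}-\frac{cm}{2}\ =\ \frac{1-c}{2}\,m-\frac{1-cm}{2c}.
\end{align*}
For the last block, this gives $S\geq(1-c)L'/2-1/(2c)$. For any other block, $S\geq(1-c)L'/2-\Delta/(2c)$. Indeed, in case (i) of Lemma~\ref{l:block} this follows from the display, and in case (ii) the right side is at most $0$. Adding over the blocks proves (a).

For (b), an index that is not late has $ct_j<1-2c$. So $m\leq F'+1/c$, and the last block satisfies $c^2L'\leq4F'+1$. We claim that any other block satisfies $c^2L'\leq4F'+\Delta$. This is clear in case (ii), so assume that $\Delta\geq1-cm$. If $F'=0$, then $c(m-1)<1-2c$, so $\Delta\geq1-cm>c>c^2m\geq c^2L'$. If $F'\geq1$, then $cm\leq2F'$, so $c^2L'-\Delta\leq c^2m+cm\leq4F'$. Adding over the blocks proves (b). \qed
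\end{proof}

It remains to relate different chains. Let $P$ be a random number with $\ln P$ uniform in $[0,\ln H]$, and let $A=M(P)/P$, which lies in $[0,1]$. From now on, $\eps$ and $K$ are fixed and $H$ grows. In this appendix, all $o(1)$ terms tend to $0$ uniformly in $q$. We say that a random integer is \emph{almost uniform in chain $k$} if its total variation distance from the uniform distribution on $\{0,\ldots,n_k-1\}$ is $o(1)$.

\begin{lemma}\label{l:couple}
For each $k$, the following hold.
\begin{enumerate}
\item[(a)] $L_k/n_k\geq\Pr[\,rA\leq(k-3)\eps\,]-o(1)$.
\item[(b)] The integer $J_k=\lceil\ln(P/\lambda_k)/\ln\gamma_k\rceil$ is almost uniform in chain $k$, and $a_{k,J_k}\geq\lambda_kA/r$ whenever $J_k<n_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $J=\lfloor\ln P/\ln\gamma_k\rfloor$. Apart from a number of exceptional values that is bounded independently of $H$, each of $J$ and $J_k$ takes every value in $\{0,\ldots,n_k-1\}$ with probability $\ln\gamma_k/\ln H=(1+o(1))/n_k$. So both are almost uniform in chain $k$.

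We have that $p_{k,J}\leq P<rp_{k,J}$. If $rA\leq(k-3)\eps$, then every $j'\leq J$ satisfies $d_{k,j'}\leq M(P)\leq rA\,p_{k,J}\leq(c_k-3\eps)\,p_{k,J}$, so $J$ is low. This proves (a).

If $J_k<n_k$, then $P\leq\lambda_kp_{k,J_k}<rP$. Hence $a_{k,J_k}\geq M(P)/p_{k,J_k}\geq\lambda_kA/r$. \qed
\end{proof}

We can now prove the theorem.

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $K=\lceil1/\sqrt{\eps}\,\rceil$. Then $K\geq10$ and $K\eps<1/2$. Consider the instance $v(K,H)$ and any geometric pricing $q$, and let $\bar\ell_k$ be the mean of $\ell_{k,j}$ over $j$. By the choice of the numbers of bidders,
\begin{equation}\label{eq:total}
1-\frac{\sol(q)}{\sol(p)}\ =\ \frac{2}{K(K+3)}\sum_{k=1}^{K}(k+1)\,\bar\ell_k .
\end{equation}

As $a_{k,j}$ and $A$ lie in $[0,1]$, Lemma~\ref{l:couple}(b) shows that the mean of $a_{k,j}$ over $j$ is at least $\lambda_k\Ex[A]/r-o(1)$. By Lemmas~\ref{l:chain}(a) and~\ref{l:couple}(a), the mean of $s_{k,j}$ is at least $\frac{1-c_k}{2}\Pr[rA\leq(k-3)\eps]-o(1)$. So Lemma~\ref{l:loss} gives
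\[
(k+1)\,\bar\ell_k\ \geq\ \frac{k}{r}\,\Ex[A]+\frac{(1-K\eps)^2}{2}\,\Pr[\,rA\leq(k-3)\eps\,]-o(1).
\]
For any value of $A$, at least $K-3-rA/\eps$ of the integers $k=1,\ldots,K$ satisfy $rA\leq(k-3)\eps$. Adding over $k$, we obtain
\[
2\sum_{k=1}^{K}(k+1)\,\bar\ell_k\ \geq\ (1-K\eps)^2(K-3)+\Bigl(\frac{K(K+1)}{r}-\frac{(1-K\eps)^2r}{\eps}\Bigr)\Ex[A]-o(1).
\]
The coefficient of $\Ex[A]$ is non-negative, because $K(K+1)\eps\geq1\geq(1-K\eps)^2r^2$. So, up to $o(1)$, the quantity~\eqref{eq:total} is at least
\[
\frac{(1-K\eps)^2(K-3)}{K(K+3)}\ \geq\ \frac1K\,(1-2K\eps)\Bigl(1-\frac6K\Bigr)\ \geq\ \frac1K-2\eps-\frac{6}{K^2}\ \geq\ \frac1K-8\eps .
\]
Finally, $1/K>\sqrt{\eps}/(1+\sqrt{\eps})>\sqrt{\eps}-\eps$. This inequality is strict and the $o(1)$ term is uniform in $q$. So, for $H$ large enough, \eqref{eq:total} is at least $\sqrt{\eps}-9\eps$ for every geometric pricing $q$. \qed
\end{proof}

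\section{Proof of Theorem~\ref{thm:bidder}}\label{app:bidder}

We keep the notation of Appendix~\ref{app:upper}.

\begin{proof}[of Theorem~\ref{thm:bidder}]
Let $K=\lceil2/\sqrt{\eps}\,\rceil$ and $\Lambda=2\sqrt{\eps}-10\eps$. Then $K\eps\leq2\sqrt{\eps}+\eps<1/2$. Suppose that none of the instances $v(K,H)$, with its reference pricing, has the stated property. Then, for each $H$, we can fix a geometric pricing with $\ell_{k,j}<\Lambda$ for all types $(k,j)$. Below, $o(1)$ refers to this sequence of pricings as $H$ grows.

We show by induction that, for $k=0,\ldots,K$,
\begin{equation}\label{eq:induction}
\Pr[\,rA\leq(k-3)\eps\,]=o(1).
\end{equation}
For $k=0$, this holds because $A\geq0$. Let $k\geq1$, and assume~\eqref{eq:induction} for $k-1$. With probability $1-o(1)$, we have that $rA>(k-4)\eps$ and $J_k<n_k$. In that event,
\begin{equation}\label{eq:discount}
a_{k,J_k}\ \geq\ (k-6)\eps .
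\end{equation}
This is trivial for $k\leq6$. For $k>6$, Lemma~\ref{l:couple}(b) and $k\eps\leq1/2$ give
\[
a_{k,J_k}\ \geq\ \frac{k(k-4)\eps}{(k+1)r^2}\ \geq\ (k-5)\eps(1-2\eps)\ \geq\ (k-6)\eps .
\]
If, in that event, $J_k$ were late, then Lemma~\ref{l:loss} would give
\[
\ell_{k,J_k}\ \geq\ (k-6)\eps+\frac{(1-c_k)(1-2c_k)}{k+1}\ \geq\ (k+1)\eps+\frac1{k+1}-10\eps\ \geq\ \Lambda,
\]
contrary to our assumption. So $J_k$ is late with probability $o(1)$. As $J_k$ is almost uniform in chain $k$, we get $F_k/n_k=o(1)$. Lemma~\ref{l:chain}(b) then gives $L_k/n_k=o(1)$, and Lemma~\ref{l:couple}(a) gives~\eqref{eq:induction} for $k$.

In particular, for $H$ large enough, \eqref{eq:discount} holds for $k=K$ with positive probability. By Lemma~\ref{l:loss}, some type $(K,j)$ then has $\ell_{K,j}\geq(K-6)\eps\geq2\sqrt{\eps}-6\eps>\Lambda$, a contradiction. \qed
\end{proof}

\end{document}
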